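# Learning Linear Additive Markov Processes at the Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear additive Markov process (LAMP) on $n$ states picks one of its last $k$ states according to a distribution $w$ and moves from there according to a matrix $P$. Fitting $(w,P)$ is a nonconvex problem. Its natural convex relaxation gives each lag its own matrix, and so discards the economy of the model.

We give a polynomial-time algorithm that reads one trajectory of length $T$ and estimates the transition probabilities along it with mean squared error $\tilde O((n+k)/T)$. The guarantee holds for every $w$ and $P$, with no assumption of mixing, stationarity, or identifiability. It is optimal up to logarithms when $k\le n$ or $T\ge Ck^2$.

The algorithm solves a sequence of semidefinite programs. The analysis uses the leaves of the process's ancestral forest and a sampling theorem for Gaussian polynomials.

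## 1 Introduction

A Markov process of order $k$ on $n$ states has about $n^{k+1}$ parameters. The LAMP model of Kumar, Raghu, Sarlós, and Tomkins [10] reaches equally far into the past with one $n\times n$ matrix and $k$ weights. Its appeal is that history should cost almost nothing: each new lag adds a single number to a first-order model.

It has not been clear whether an efficient learner can collect this saving. The transition probabilities are bilinear in the parameters, and the alternating procedure of [10] has no global guarantee. That paper lists provably good estimation as an open problem. Allowing a separate matrix for each lag, as in the generalized model GLAMP of [10], makes the problem convex. But the usual analysis of least squares over that class gives mean squared error $\tilde O(\min\{nk/T,\sqrt{n/T}\})$, in which the lags multiply the cost of the states.

We show that the additive rate $\tilde O((n+k)/T)$ is attainable in polynomial time for every LAMP.

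**Basic intuition.** View the trajectory as a signal and $w$ as a filter. At frequencies where the filter is weak, the signal is no larger than white noise, and an ordinary estimate of $w$ suffices. At frequencies where the filter is strong, the process may resonate and the regression may be arbitrarily ill-conditioned. There, however, the filter can be inverted, and the model becomes linear in $P$ and the inverse filter. So a rough predictor confines $P$ to a convex set that is small modulo filtering.

**An overview of the algorithm.** Each round starts with a predictor and a bound on its error. It builds convex confidence sets for $w$ and $P$, and fits the data over a semidefinite relaxation of their product. This halves the error bound, until the optimal level is reached.

**Theoretical ingredients.** Two facts drive the proof. First, unless one lag dominates, a constant fraction of time steps are never selected by a later step. Suitably chosen steps of this kind are conditionally independent. They supply the randomness that a mixing assumption would normally provide.

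Second, the inverse filter looks into the future, so martingale bounds do not apply to it. We remove it by showing that a Gaussian filter is, up to a small error, a bounded *causal* combination of polylogarithmically many independent copies of itself.

**Scope.** The error is quadratic and is measured on the histories that occur in the trajectory. The output is a GLAMP. We do not claim the same rate for perplexity, for unseen histories, or for an output with a single matrix.

## 2 Related Work

LAMP is the mixture transition distribution model of Raftery [18] with nonnegative weights; see the survey [3]. Lèbre and Bourguignon [12] fit such models by EM, and Sturmfels [20] shows that the likelihood can have several local maxima. Tank, Fox, and Shojaie [22] observe that the version with separate matrices has a convex parameterization. Ost and Takahashi [17] efficiently recover a small set of relevant lags under full-support and contraction assumptions. We know of no earlier polynomial-time estimator whose error is additive in $n$ and $k$ for all LAMPs.

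Measuring error on the observed histories is standard for Markov processes. Lacour [11] uses the quadratic version of this loss, and Sart [19] uses a Hellinger version to dispense with mixing. Bensimon, Kontorovich, and Wolfer [2] give mixing-free guarantees for first-order chains under a divergence rate. Han et al. [6, 7] obtain optimal mixing-free prediction through compression. For hidden Markov models, they also show that optimal prediction is computationally hard under cryptographic assumptions. A small parameter count therefore does not by itself yield an efficient learner.

Bilinear filtering problems also arise in system identification. Bai [1] fits an unconstrained model and then extracts a singular vector, as one of our steps does. Ling and Strohmer [15] linearize self-calibration by inverting the unknown gains, which is the idea we use at resonant frequencies. Our relaxation is of the type studied by Nemirovski, Roos, and Terlaky [16].

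Section 5 uses Leech's factorization theorem [14]. Its determinant argument is in the spirit of the Berger–Shaw inequality [4]. Its second step is a weak form of the Weiss conjecture for contractions, established by Jacob and Partington [9] and Harper [8]; we include a short proof.

## 3 The Learning Problem

### 3.1 Background

Let $P$ be a stochastic matrix on $[n]$, with $n\ge2$, and let $w$ be a distribution on $[k]$. The states $X_1,\dots,X_k$ are arbitrary. For $k<t\le T$, the conditional law of $X_t$ given the past is
$$q_t=\sum_{i=1}^k w_i\,P(X_{t-i},\cdot). \tag{1}$$
A GLAMP replaces the matrices $w_iP$ by $w_iP^{(i)}$, with each $P^{(i)}$ stochastic. The tuples $(w_iP^{(i)})_{i\in[k]}$ form a polytope. We call $w$ *diffuse* if $\max_i w_i\le 3/4$.

Put $N=n+k$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le C(\log T)^Cy$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|H|_{\rm row}$ for the largest norm of a row of $H$. Column vectors are identified with functions on $[n]$. Throughout, $g$ is uniform in $\{\pm1\}^n$. For row vectors $x,x'$ and matrices $H$,
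$$\mathbb E_g(xg)(x'g)=\langle x,x'\rangle,\qquad \mathbb E_g|Hg|_\infty^2\le C\log(2n)\,|H|_{\rm row}^2. \tag{2}$$

**Signals and filters.** Time indices are taken modulo $T$. A *signal* $y$ is a sequence of $T$ row vectors or scalars. Its norm is given by $\|y\|^2=\sum_t|y_t|^2$, and its transform is $\hat y(\theta)=\sum_t y_t\exp(-\mathrm it\theta)$ for $\theta\in\frac{2\pi}T\mathbb Z_T$. Thus $\|y\|^2=\operatorname{avg}_\theta|\hat y(\theta)|^2$.

A *filter* $F\in\mathbb R^{\mathbb Z_T}$ acts by $(Fy)_t=\sum_iF_iy_{t-i}$. Its adjoint is $F^*$, and $|F|_{\rm op}=\max_\theta|\hat F(\theta)|$. Let $S$ be the unit delay and $W=\sum_iw_iS^i$. Matrices act on signals from the right, and so commute with filters.

Let $e_t$ be the indicator row vector of $X_t$. A *kernel* is a family $B=(B_i)$ of matrices, and it predicts $B[e]_t=\sum_ie_{t-i}B_i$. The kernel $F\otimes H=(F_iH)_i$ predicts $FeH$.

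Extend (1) to all $t$ by setting $q=WeP$. Then
$$e=WeP+\xi+\beta, \tag{3}$$
where $\xi$ and $\beta$ are the restrictions of $e-q$ to $t>k$ and $t\le k$, respectively. The $\xi_t$ are martingale differences. For a function $h$, define
$$v(h)=\sum_{t>k}\operatorname{Var}_{q_t}(h).$$
For matrices and kernels, set $v(H)=\mathbb E_g\,v(Hg)$ and $v(B)=\sum_iv(B_i)$.

### 3.2 Main result

The *loss* of estimates $\tilde q_t$ is $\sum_{t=k+1}^T|\tilde q_t-q_t|^2$.

**Theorem 1.** *There is an algorithm that takes $n$, $k$, and $X_1,\dots,X_T$, runs in time polynomial in $n$ and $T$, and outputs a GLAMP of order $k$. For every $w$, $P$, and initial history, with probability at least $1-1/T$ the transition probabilities $\tilde q_t$ of the output satisfy*
$$\sum_{t=k+1}^T|\tilde q_t-q_t|^2\le C\,(n+k)(\log T)^C .$$

### 3.3 Key features

(i) The bound involves no property of $w$ or $P$. The matrix may be reducible, periodic, or arbitrarily slow to mix, and all $k$ lags may be active.

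(ii) For $k\le n$, the bound is within logarithmic factors of the best possible for *first-order* chains (Theorem 2).

(iii) By Cauchy–Schwarz, the average total variation error is $\tilde O(\sqrt{n(n+k)/T})$. For $k\le n$, accuracy $\epsilon$ is therefore reached after $\tilde O(n^2/\epsilon^2)$ steps.

### 3.4 Optimality

The matching lower bound follows from standard arguments.

**Theorem 2.** *Every estimator has worst-case expected loss at least $cn$ if $T\ge n+k$, and at least $ck$ if $T\ge Ck^2$.*

*Proof.* For the first claim, take $w_1=1$ and $m=\lfloor n/2\rfloor$. Use states $(x,b)\in\mathbb Z_m\times\{0,1\}$, and move from $(x,b)$ to $(x+1,b')$ with $b'\sim\mathrm{Bernoulli}(p_x)$. Coin $x$ is tossed a fixed number $T_x\ge1$ of times. Under independent uniform priors, the Bayes squared error for $p_x$ is $1/(6(T_x+2))$. The expected loss is thus at least $\sum_xT_x/(6(T_x+2))\ge m/18$.

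For the second claim, the case $k=1$ follows from the first with two states. Otherwise put $m=\lfloor k/2\rfloor$. Use two states $\pm1$, with $P(x,x)=3/4$. For $\tau\in\{\pm1\}^m$, let $w^\tau$ perturb the uniform weights by $\tau_j\gamma$ at lag $2j-1$ and by $-\tau_j\gamma$ at lag $2j$, where $\gamma=c/\sqrt T$. Neighboring $\tau$ give trajectory laws with relative entropy at most $CT\gamma^2$. For small $c$, Assouad's lemma shows that any estimate of $\tau$ has expected Hamming error at least $m/4$ for some $\tau$.

Let $h(x)=x$ and $y=eh$. Then $(1-W/2)y=(\xi+\beta)h$, and $1/2\le|\xi_th|\le3/2$ for $t>k$. The Gram matrix of $S\xi h,\dots,S^k\xi h$ has diagonal entries at least $(T-k)/4$. Its other entries are martingale sums with second moment at most $6T$. With probability at least $7/8$, its off-diagonal part has norm at most $7k\sqrt T$.

For $F$ supported on $[k]$, both $F\beta h$ and the first $k$ entries of $Fy$ have norm at most $2k|F|$. Hence, on this event and for $T\ge Ck^2$,
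$$\sum_{t>k}(Fy)_t^2\ge cT|F|^2\quad\text{for all such }F.$$
Estimate $\tau$ by the $\tau'$ whose predictions are closest to $\tilde q$, and take $F=w^{\tau'}-w^\tau$. On the event, the loss is at least $cT\gamma^2$ times the Hamming error. Its expectation is therefore at least $c(m/4-m/8)$. ∎

Every GLAMP has loss at most $2T$. In proving Theorem 1 we may thus assume that $T$ is large and $T\ge N(\log T)^{c_0}$ for a large constant $c_0$. Put
$$L=\lceil64\log T\rceil,\qquad K=kL.$$

## 4 Analysis of a Trajectory

### 4.1 Innovations

We use Freedman's inequality [5] in the following form. If $z_t$ are martingale differences with $|z_t|\le2$, and $0<\lambda\le1/2$, then with probability at least $1-\exp(-x)$,
$$\sum_tz_t\le\lambda\sum_t\operatorname{Var}(z_t\mid\text{past})+x/\lambda. \tag{4}$$
All nets below have mesh $T^{-C}$. The quantities involved are $T^{O(1)}$-Lipschitz, so bounds extend from the net with negligible error.

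**Lemma 3.** *With probability at least $1-T^{-2}$, the following hold.*

*(a) Let $r\le T$ and $k\le m<T$. For all filters $F_1,\dots,F_r$ supported on $[m]$ and all matrices $H_j$, the signal $y=\sum_jF_jeH_j$ satisfies*
$$|\langle e-q,y\rangle|\lesssim\sqrt{r(n+m)}\,\Big(\|y\|+T^{-5}\sum_j|F_j||H_j|\Big).$$

*(b) For all $h\in[-1,1]^n$ and $d\in[k]$,*
$$\|\xi h\|^2\le2v(h)+Cn\log T,\qquad v(h)\le2\|(1-S^d)eh\|^2+Cn\log T.$$

*(c) For all $j\in[L]$ and all $\theta$, $\ |\hat\xi(\theta)P^j|^2\lesssim v(P^j)+1$.*

*Proof.* (a) By scaling, assume $\sum_j|F_j||H_j|=1$ and $|F_j|=|H_j|\le1$. The times $t\le m$ contribute at most $\sqrt{2m}\,\|y\|$.

Fix $g$, the filters $F_j$, and the vectors $H_jg\in[-\sqrt n,\sqrt n]^n$. Then $y_tg$ is predictable for $t>m$. By Hoeffding's lemma, for fixed $\lambda>0$,
$$\sum_{t>m}(\xi_tg)(y_tg)\le\lambda\|yg\|^2/2+x/\lambda$$
with probability at least $1-\exp(-x)$. Take $x=Cr(n+m)\log T$. This allows a union bound over $r$, $m$, $g$, a net for the $r(n+m)$ real parameters, and dyadic $\lambda\in[T^{-C},T^C]$. Optimize $\lambda$ and average over $g$ using (2).

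(b) Let $z_t\in[0,4]$ be adapted, with conditional means $\bar z_t$. Convexity gives $\mathbb E[\exp(z_t/4)\mid\text{past}]\le\exp(\bar z_t/2)$ and $\mathbb E[\exp(-z_t/4)\mid\text{past}]\le\exp(-\bar z_t/8)$. So each of $\sum z_t$ and $\sum\bar z_t$ is at most twice the other plus $8x$, except with probability $2\exp(-x)$.

Apply this to $(\xi_th)^2$ and to $(h(X_t)-h(X_{t-d}))^2$. The first has conditional mean $\operatorname{Var}_{q_t}(h)$, and the second has conditional mean at least that. Take a union bound over $d$ and a net of $h$.

(c) Fix $j,\theta,g$. Apply (4), for dyadic $\lambda\in[1/T,1/2]$, to the real and imaginary parts of $\pm\hat\xi(\theta)P^jg$. This gives $|\hat\xi(\theta)P^jg|^2\lesssim v(P^jg)+1$ except with probability $T^{-10}$. By Markov's inequality, except with probability $T^{-7}$ this fails for at most a $T^{-3}$ fraction of the $g$. The left side never exceeds $4T^2$. Average over $g$, and take a union bound over $j,\theta$. ∎

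From now on we work on the event of Lemma 3.

**Lemma 4.** *Let $w$ be diffuse.*

*(a) For all $j\ge0$, $\ v(P^{j+1})\lesssim16^j(v(P)+N)$.*

*(b) There is a random $d\in[k]$, whose law depends only on $w$, such that $\mathbb E_d\|(1-S^d)eH\|^2\lesssim v(H)+N|H|_{\rm row}^2$ for all $H$.*

*Proof.* Draw $i,i'$ independently from $w$, condition on $i\ne i'$, and set $d=|i-i'|$. The conditioning event has probability at least $1/4$. Put $\mathcal D(y)=\mathbb E_d\|(1-S^d)y\|^2$, and let $|h|_\infty\le1$. For $t>k$, the law of total variance gives
$$\sum_{i,i'}w_iw_{i'}\big(Ph(X_{t-i})-Ph(X_{t-i'})\big)^2\le2\operatorname{Var}_{q_t}(h).$$
For $t\le k$ the left side is at most $2$. Hence $\mathcal D(ePh)\le8v(h)+8k$. Lemma 3(b) now gives $v(Ph)\le16v(h)+CN\log T$. Iterating from $h=Pg$ and averaging over $g$ proves (a).

The seminorm $\mathcal D^{1/2}$ is at most $2\|\cdot\|$ and is not increased by $W$. By (3) and Lemma 3(b), $\mathcal D(eh)\lesssim v(h)+N$. Homogeneity and (2) give (b). ∎

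### 4.2 Inverting the memory

The next lemma recovers $eP$ from $q=WeP$, up to a signal with bounded spectrum and a small remainder.

**Lemma 5.** *There are a filter $a_*$ supported on $[-K,K]$, a signal $u_*$, and a power of two $\sigma_*\in[1,T]$ such that*
$$|a_*|_{\rm op}\le L,\qquad\max_\theta|\hat u_*(\theta)|\le\sigma_*,\qquad\|eP-a_*q-u_*\|^2\lesssim N.$$
*If $w$ is diffuse, then $\sigma_*^2\lesssim v(P)+N$. Otherwise $\sigma_*=1$.*

*Proof.* Let $a_*=W^*\sum_{j<L}(1-W^*W)^j$. It has the stated support and norm, and
$$eP-a_*q=(1-W^*W)^LeP.$$
Let $\Omega=\{\theta:|\hat W(\theta)|\le1/8\}$. Outside $\Omega$, the multiplier $(1-|\hat W|^2)^L$ is at most $1/T$, so those frequencies contribute norm at most $1$. If $w$ is not diffuse, then $|\hat W|\ge1/2$ everywhere, and we take $u_*=0$.

If $w$ is diffuse, let $\chi$ be the filter with transform $(1-|\hat W|^2)^L\mathbf 1_\Omega$. Iterating (3) gives
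$$\chi eP=\chi\sum_{j<L}W^j\xi P^{j+1}+\chi\sum_{j<L}W^j\beta P^{j+1}+\chi W^LeP^{L+1}.$$
Let $u_*$ be the first term. Lemmas 3(c) and 4(a) give
$$|\hat u_*(\theta)|\lesssim\sum_j8^{-j}4^j\sqrt{v(P)+N}.$$
Since $v(P)\le T$, a suitable $\sigma_*\le T$ exists. The second term has norm at most $\sum_j8^{-j}\sqrt{2k}$, and the third at most $8^{-L}\sqrt T$. ∎

### 4.3 The leaves of the ancestral forest

We now relate the size of a kernel's predictions to the size of its coefficients. In this subsection a kernel $b$ has one column, so each $b_i$ is a function on $[n]$.

**Lemma 6.** *Let $w$ be diffuse. With probability at least $1-T^{-2}$, there is a positive semidefinite quadratic form $\Psi$ on kernels with the following properties.*

*(a) For every $b$, $\ v(b)\lesssim\Psi(b)+N\sum_i|b_i|_\infty^2$.*

*(b) Let $b=\sum_{j\le4}F_j\otimes h_j$ with each $F_j$ supported on $[-3K,3K]$, and put $\omega=\sum_j|F_j|_{\rm op}|h_j|_\infty$. Then*
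$$\big|\,\|b[e]\|-\Psi(b)^{1/2}\big|\lesssim\omega\sqrt N.$$

*Proof.* Condition on the initial history. Draw independent lags $J_t\sim w$ for $k<t\le T+k$, and call $t-J_t$ the *parent* of $t$. For $t\le T$, draw $X_t$ from $P(X_{t-J_t},\cdot)$. Independently color each time red or blue by a fair coin. Let $\mathcal L$ be the set of $t\in(k,T]$ that are red, have a blue parent, and have no children.

**Conditional independence.** Let $\mathcal G$ record the colors, the set $\mathcal L$, and all lags and states outside $\mathcal L$. Reassigning the members of $\mathcal L$ to other blue parents changes no red node's children, so it leaves $\mathcal L$ unchanged. No state is generated from a state in $\mathcal L$. The joint probability therefore factors: given $\mathcal G$, the $X_t$ with $t\in\mathcal L$ are independent, with laws
$$\mu_t\propto\sum_{i:\ t-i\text{ blue}}w_iP(X_{t-i},\cdot).$$
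Define
$$\Psi(b)=\mathbb E\big[\|b[e]\|^2\mid\mathcal G\big],\qquad\Lambda(h)=\sum_{t\in\mathcal L}\operatorname{Var}_{\mu_t}(h).$$
Summing the conditional variances of the entries of $b[e]$ gives $\Psi(b)\ge\sum_i\Lambda(b_i)$.

**Part (a).** It suffices to show that $v(h)\lesssim\Lambda(h)+N$ for all $h\in[-1,1]^n$. Fix $h$. Put $v_t=\operatorname{Var}_{q_t}(h)$ for $k<t\le T$, and $v_t=0$ otherwise. Let $\Xi$ be the sum of $v_t$ over childless $t$.

We first compare $\Xi$ with $v(h)$. Put $p_j=\prod_{i>j}(1-w_i)$. Diffuseness gives $p_0\ge4^{-4/3}>1/7$. Let $I_{t,s}$ indicate that $t$ has no child by time $s$, and consider the process
$$\sum_{t\le s}v_t\,(p_{s-t}I_{t,s}-p_0).$$
Its increment at time $s$ is
$$\sum_iv_{s-i}\,p_i\,I_{s-i,s-1}\,\big(w_i-\mathbf 1\{J_s=i\}\big).$$
So it is a martingale with increments at most $1$ in absolute value. Its total conditional variance is at most $\sum_s\sum_iw_iv_{s-i}=v(h)$, and its final value is $\Xi-p_0v(h)$. By (4),
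$$\Xi\ge v(h)/14-14x$$
except with probability $\exp(-x)$.

Next we compare $\Lambda(h)$ with $\Xi$. Let $c_t(i,i')=\frac12\mathbb E(h(Y)-h(Y'))^2\le2$, where $Y\sim P(X_{t-i},\cdot)$ and $Y'\sim P(X_{t-i'},\cdot)$ are independent. Then $v_t=\sum_{i,i'}w_iw_{i'}c_t(i,i')$. The normalizing constant of $\mu_t$ is at most $1$, so
$$\Lambda(h)\ge\sum_{t\text{ childless}}\ \sum_{i,i'}w_iw_{i'}c_t(i,i')\,\mathbf 1\{t\text{ red};\ t-J_t,\ t-i,\ t-i'\text{ blue}\},$$
where $t$ ranges over $(k,T]$. Given the lags and states, the right side has mean at least $\Xi/16$.

The number of children of a node is a sum of independent Bernoulli variables with total mean at most $1$. Except with probability $T^{-4}$, every node therefore has at most $C\log T$ children. The terms involving any one color then have total weight at most $5+C\log T$, and these totals sum to at most $4\Xi$. The bounded differences inequality gives
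$$\Lambda(h)\ge\Xi/32-Cx\log T$$
except with probability $\exp(-x)$. Take $x=Cn\log T$ and a union bound over a net of $h$.

**Part (b).** We use Talagrand's inequality [21] in the following form; see [13, Chapter 4]. Let $f$ be a function of independent variables. Suppose that for each $x$ there is a vector $\gamma\ge0$ with $|\gamma|\le2$ such that
$$f(x)\le f(x')+\sum_t\gamma_t\mathbf 1\{x_t\ne x'_t\}\quad\text{for all }x'.$$
Then $\Pr[|f-\operatorname{Med}f|\ge s]\le4\exp(-s^2/16)$.

Normalize $\omega=1$ and $|h_j|_\infty=1$. Given $\mathcal G$, regard $f=\|b[e]\|$ as a function of the states in $\mathcal L$. Write $f=\langle\phi,b[e]\rangle$ with $\|\phi\|=1$. The hypothesis holds with $\gamma_t=2\sum_j|(F_j^*\phi)_t|$. The tail bound also shows that $\Psi(b)^{1/2}$ is within a constant of the median. A union bound over a net of size $\exp(C(n+K)\log T)$ completes the proof. ∎

## 5 Random Generators

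The next theorem does not involve the process. It will let us replace a Gaussian mixture of predictors by predictors with few terms, none of which looks ahead.

**Theorem 7.** *Let $a$ be a centered Gaussian filter supported on $[-K,K]$, with $\mathbb E|a|^2\le T$. There are integers $r\lesssim1$ and $m\lesssim K$, and a norm $\kappa$ with $\mathbb E\kappa(a)^2\lesssim1$, such that the following holds with probability at least $3/4$ over independent copies $a_1,\dots,a_r$ of $a$.*

*For every filter $a'$ supported on $[-K,K]$, there are filters $G_1,\dots,G_r$ supported on $\{0,\dots,m-1\}$ with*
$$|G_j|_{\rm op}\le\kappa(a'),\qquad\Big|a'-\sum_jG_ja_j\Big|_{\rm op}\le\kappa(a')/T.$$

We need three published results.

* **Gaussian matrices** [23, Theorem 1.5]. Let $Y$ be a centered Gaussian $m\times m$ matrix, with $\mathbb EYY^*\preceq\nu I$ and $\mathbb EY^*Y\preceq\nu I$. Then $\Pr[\|Y\|_{\rm op}\ge s]\le2m\exp(-s^2/2\nu)$.
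* **Matrix Bernstein** [23, Theorem 1.4]. Let $Y_j\preceq I$ be independent centered symmetric $m\times m$ matrices, with $\sum_j\mathbb EY_j^2\preceq\nu I$. Then $\Pr[\lambda_{\max}(\sum_jY_j)\ge s]\le m\exp\big(-\frac{s^2/2}{\nu+s/3}\big)$.
* **Leech's theorem** [14]. Let $\psi,\psi_1,\dots,\psi_s$ be polynomials, and let $H^2$ be the space of power series with square-summable coefficients. Suppose every $f\in H^2$ admits $f_j\in H^2$ with $\psi f=\sum_j\psi_jf_j$ and $\sum_j|f_j|^2\le\kappa^2|f|^2$. Then $\psi=\sum_j\Gamma_j\psi_j$, with each $\Gamma_j$ analytic and bounded by $\kappa$ on the open unit disk.

*Proof of Theorem 7.* Put $R=1+1/K$, $m=K\lceil5\log_2T\rceil$, and $\eta=T^{-4}$. Then $R^{-m}\le T^{-5}$. Associate with $a$ the polynomial
$$\alpha(z)=\sum_ia(i)\,(Rz)^{i+K},$$
where $a(i)$ is the coefficient at lag $i$. Define $\alpha_j$ and $\alpha'$ from $a_j$ and $a'$ in the same way. Identify polynomials of degree below $m$ with vectors in $\mathbb C^m$. Since $R^{2K}\le8$, we have $\mathbb E|\alpha|_1^2\le T^2$.

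Let $Z$ be multiplication by $z$ modulo $z^m$, and set
$$M=\mathbb E\,\alpha(Z)\alpha(Z)^*,\qquad A=M+\eta I.$$
Then $\|M\|_{\rm op}\le T^2$ and $M-ZMZ^*=\mathbb E\alpha\alpha^*$. Give random vectors in $\mathbb C^m$ the Hilbert norm $\|x\|_A^2=\mathbb E\,x^*A^{-1}x$. Since $ZAZ^*\preceq A$, the operator $Z$ is a contraction in this norm.

**Step 1: a resolvent bound.** We claim that for $|\zeta|<1$,
$$(1-|\zeta|^2)\,\|(I-\zeta Z)^{-1}\alpha\|_A^2\le\ell:=\log(1+T^6). \tag{5}$$
Let $\Phi=(Z-\bar\zeta I)(I-\zeta Z)^{-1}$. Direct expansion gives
$$M-\Phi M\Phi^*=(1-|\zeta|^2)(I-\zeta Z)^{-1}(M-ZMZ^*)(I-\bar\zeta Z^*)^{-1},$$
$$I-\Phi^*\Phi=(1-|\zeta|^2)(I-\bar\zeta Z^*)^{-1}(I-Z^*Z)(I-\zeta Z)^{-1}.$$
Put $A'=\Phi M\Phi^*+\eta I$. By the first identity, the left side of (5) equals $\operatorname{tr}A^{-1}(A-A')$. Since $1-s\le-\log s$, this is at most $\log\det A-\log\det A'$.

By the second identity, $\Phi^*\Phi=I-xx^*$ for a vector $x$ with $|x|\le1$. Therefore
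$$\det A'=\det(M^{1/2}\Phi^*\Phi M^{1/2}+\eta I)=(1-x^*MA^{-1}x)\det A\ge\frac{\eta}{T^2+\eta}\det A.$$
This proves (5).

**Step 2: all multipliers.** We claim that for $f\in\mathbb C^m$,
$$\|f(Z)\alpha\|_A\le4\sqrt\ell\,(\log m)\,|f|. \tag{6}$$
Let $Z^\dagger$ be the adjoint of $Z$ for $\|\cdot\|_A$, and let $E=(I-Z^\dagger Z)^{1/2}$. Since $Z^m=0$, telescoping gives $\|x\|_A^2=\sum_{j\ge0}\|EZ^jx\|_A^2$. Put $h_j=EZ^j\alpha$ and $h(z)=\sum_jh_jz^j$. By Parseval's identity,
$$\|f(Z)\alpha\|_A^2=\sum_{j\ge0}\Big\|\sum_if_ih_{i+j}\Big\|_A^2\le|f|^2\max_{|z|=1}\|h(z)\|_A^2.$$
Also,
$$(\zeta h(\zeta))'=\sum_j\zeta^jEZ^j(I-\zeta Z)^{-1}\alpha.$$
By Cauchy–Schwarz and (5), this has norm at most $\sqrt\ell/(1-|\zeta|^2)$. Integrating along a radius gives $\|\zeta h(\zeta)\|_A\le\sqrt\ell\log m$ on $|\zeta|=1-1/m$. A polynomial of degree at most $m$ grows by a factor of at most $(1-1/m)^{-m}\le4$ from that circle to the unit circle. This proves (6).

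**Step 3: sampling.** Let $Y=A^{-1/2}\alpha(Z)$, and define $Y_j$ likewise. We have $\mathbb EYY^*\preceq I$. Since $\alpha(Z)f=f(Z)\alpha$, (6) gives $\|\mathbb EY^*Y\|_{\rm op}\lesssim1$. The Gaussian matrix bound yields $\mathbb E\|Y\|_{\rm op}^4\lesssim1$.

Apply matrix Bernstein to $\mathbb EYY^*-Y_jY_j^*$. For some $r\lesssim1$, with probability at least $7/8$ we have $\frac1r\sum_jY_jY_j^*\succeq\mathbb EYY^*-I/2$. This implies
$$\sum_j\alpha_j(Z)\alpha_j(Z)^*+\eta I\succeq A/2.$$
With probability at least $7/8$ we also have $\sum_j|\alpha_j|_1^2\le T^3$. Assume both events.

Define $\kappa=\kappa(a')=2\|A^{-1/2}\alpha'(Z)\|_{\rm op}$. Then $\mathbb E\kappa(a)^2\lesssim1$, $|\alpha'|_1\le T^2\kappa$, and
$$\alpha'(Z)\alpha'(Z)^*\preceq\frac{\kappa^2}2\Big(\sum_j\alpha_j(Z)\alpha_j(Z)^*+\eta I\Big). \tag{7}$$

**Step 4: factorization.** Let $f\in H^2$. By (7), there are $f_0,\dots,f_r\in\mathbb C^m$ with $\sum_j|f_j|^2\le\kappa^2|f|^2/2$ and
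$$\alpha'f\equiv\sqrt\eta f_0+\sum_{j\ge1}\alpha_jf_j\pmod{z^m}.$$
Write the difference of the two sides as $T^3z^mf_\infty$. The bounds on $|\alpha'|_1$ and $|\alpha_j|_1$ give $|f_\infty|^2\le\kappa^2|f|^2/2$. Leech's theorem now yields
$$\alpha'=\sum_{j\ge1}\Gamma_j\alpha_j+\sqrt\eta\,\Gamma_0+T^3z^m\Gamma_\infty,$$
with every $\Gamma$ bounded by $\kappa$. Taking real parts of the coefficients preserves the identity and the bound.

Let $G_j$ consist of the first $m$ coefficients of $\Gamma_j(z/R)$. Evaluate the identity at $z=\exp(-\mathrm i\theta)/R$. There $\alpha'(z)=\exp(-\mathrm iK\theta)\hat a'(\theta)$, and likewise for the $\alpha_j$. The last two terms are each at most $\kappa T^{-2}$.

Truncation changes each $\Gamma_j(z)$ by at most $\kappa(K+1)R^{-m}\le\kappa T^{-4}$, and $\sum_j|\alpha_j(z)|\le T^2$. The total error is thus at most $3\kappa T^{-2}$, and $|G_j|_{\rm op}\le2\kappa$. Replacing $\kappa$ by $2\kappa$ completes the proof. ∎

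## 6 Learning the Model

### 6.1 The algorithm

A round takes a kernel $B$ supported on $[k]$ and a number $\epsilon$. Put $\rho=\epsilon(\log T)^{c_1}$. For every $d\in[k]$ and every power of two $\sigma\in[1,T]$, do the following.

1. Form the matrix $U$ whose $i$th row, for $i\in[k]$, lists the entries of $(1-S^d)eB_i$. Find a unit vector $z\in\mathbb R^k$ that minimizes $|\Pi U|$ to within $1$, where $\Pi=I-zz^{\top}$. This is a singular vector computation.

2. Find $V\in\mathbb R^k$ that maximizes $\langle V,z\rangle$ to within a factor $2$, subject to $|V|_1\le1$ and $\sigma|\Pi V|\le\rho$.

3. Minimize $\|e-B'[e]\|^2$ to within $1$ over kernels
$$B'=V\otimes Q+\mathbb E[D\otimes H].$$
Here $Q$ is a matrix with $|Q|_{\rm row}\le2$. The expectation is over a centered Gaussian law, also to be chosen, for a filter $D$ on $[k]$, a matrix $H$, a filter $a$ on $[-K,K]$, and a signal $u$. For all $\theta$ and $x$, the law must satisfy
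$$\begin{gathered}\mathbb E|\hat D(\theta)|^2\le9,\qquad\sigma^2\,\mathbb E|D|^2\le9\rho^2,\qquad\mathbb E|H(x,\cdot)|^2\le1,\\ \mathbb E|\hat a(\theta)|^2\le L^2,\qquad\mathbb E|\hat u(\theta)|^2\le\sigma^2,\qquad\mathbb E\|eH-aB[e]-u\|^2\le\rho^2.\end{gathered} \tag{8}$$

The round returns the $B'$ with the smallest objective over all $(d,\sigma)$.

The algorithm starts with $B=0$ and $\epsilon=\sqrt T$. While $\epsilon\ge\sqrt N(\log T)^{c_2}$, it runs a round and replaces $(B,\epsilon)$ by $(B',\epsilon/2)$. It then outputs a GLAMP whose prediction signal is closest to $B[e]$, to within $1$.

The constraints (8) and the kernel $\mathbb E[D\otimes H]$ are linear in the covariance matrix of $(D,H,a,u)$. Item 3 is therefore a semidefinite program of polynomial size. Its feasible region contains a ball of radius $T^{-O(1)}$ and lies in a ball of radius $T^{O(1)}$. The same holds for item 2, and the final projection is a convex quadratic program. With $O(\log T)$ rounds, the total running time is polynomial.

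### 6.2 One round halves the error

**Definition 8 (Good kernel).** A kernel $B$ supported on $[k]$ is *$\epsilon$-good* if

* $\sum_i|B_i|_{\rm row}^2\le26$,
* $\|B[e]-q\|\le\epsilon$, and
* when $w$ is diffuse, $v(B-W\otimes P)\le\epsilon^2$.

**Theorem 9.** *There are constants $c_1,c_2$ for which the following holds on the events of Lemmas 3 and 6. If $B$ is $\epsilon$-good and $\epsilon\ge\sqrt N(\log T)^{c_2}$, then the round returns an $(\epsilon/2)$-good kernel.*

*Proof.* We choose $c_1$ in Step 1 and $c_2$ at the end. No implicit constant depends on $c_2$.

**Step 1: the truth is feasible.** Take $\sigma=\sigma_*$ from Lemma 5. We claim that $\sigma_*|\Pi w|\lesssim\epsilon$ for some $d$. This is immediate if $w$ is not diffuse, since then $\sigma_*=1$.

If $w$ is diffuse, apply Lemma 4(b) to each $B_i-w_iP$ and sum over $i$. For some $d$ we obtain $|U-wy|\lesssim\epsilon$, where $y=(1-S^d)eP$ is written as one row. Since $wy$ has rank one, the choice of $z$ gives $|\Pi U|\le|U-wy|+1$. Hence
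$$|\Pi w|\,\|y\|\le|\Pi U|+|U-wy|\lesssim\epsilon.$$
Lemmas 5 and 3(b) give $\sigma_*^2\lesssim\|y\|^2+N$. As $|\Pi w|\le1$, the claim follows.

For large $c_1$, both $w$ and $-w$ are therefore feasible in item 2. So there is $\lambda\in[-2,2]$ for which $D_*=w-\lambda V$ is orthogonal to $z$. Then $|D_*|_1\le3$ and $\sigma_*|D_*|\le3\rho$. Lemma 5 also gives $\|eP-a_*B[e]-u_*\|\lesssim\epsilon$, and this norm is at most $\rho$ for large $c_1$.

Take $Q=\lambda P$ and $(D,H,a,u)=\gamma\,(D_*,P,a_*,u_*)$, with $\gamma$ standard normal. This choice satisfies (8) and produces the kernel $W\otimes P$.

From now on, all variables refer to the solution that the round returns, whichever $(d,\sigma)$ produced it. Put $\Delta=B'[e]-q$. Comparison with the truth gives
$$\|\Delta\|^2\le2\langle e-q,\Delta\rangle+1. \tag{9}$$
Also, $|B'_i|_{\rm row}\le2|V_i|+(\mathbb ED_i^2)^{1/2}$, so $\sum_i|B'_i|_{\rm row}^2\le26$.

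In the rest of the proof the data are fixed, and expectations are over Gaussian variables and $g$.

**Step 2: the mixture is small modulo filters of $q$.** Put
$$\delta=eH-aq=u+(eH-aB[e]-u)+a(B[e]-q).$$
Applying (8) to the three terms gives
$$\operatorname{avg}_\theta\ \mathbb E|\hat D(\theta)|^2\,\mathbb E|\hat\delta(\theta)|^2\le27(2\rho^2+L^2\epsilon^2)\lesssim\epsilon^2.$$
A centered Gaussian vector satisfies $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$. Thus, with $\delta'$ an independent copy of $\delta$,
$$\mathbb E\|D\delta\|^2\lesssim\epsilon^2,\qquad\mathbb E\|D\delta'\|^2\lesssim\epsilon^2. \tag{10}$$
Gaussian and Hoeffding tail bounds, with a union bound over frequencies or rows, also show that $|D|_{\rm op}$, $|a|_{\rm op}$, and $|Hg|_\infty$ have fourth moments $\lesssim1$.

**Step 3: the prediction error.** Let $r,m,\kappa$ be given by Theorem 7 for $a$. Draw independent copies $(H_j,a_j)$, $j\in[r]$, of $(H,a)$, and put $\delta_j=eH_j-a_jq$. By (10) and Markov's inequality, with probability at least $1/2$ the conclusion of Theorem 7 holds together with
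$$\sum_j\mathbb E_D\|D\delta_j\|^2\lesssim\epsilon^2,\qquad\sum_j|H_j|^2\lesssim n.$$
Fix such copies. For each value of $a$, take filters $G_j=G_j(a)$ as in Theorem 7. Choosing the tuple of least Euclidean norm makes them measurable. Define
$$y=DeH-\sum_jDG_j\,eH_j,\qquad y_0=VeQ-WeP+\sum_j\mathbb E[DG_j]\,eH_j.$$
Then $\Delta=y_0+\mathbb Ey$. Moreover,
$$y=D\delta-\sum_jG_jD\delta_j+D\Big(a-\sum_jG_ja_j\Big)q.$$
Since $\|q\|\le\sqrt T$ and $\mathbb E\kappa(a)^2\lesssim1$, Cauchy–Schwarz gives $\mathbb E\|y\|\lesssim\epsilon$. Consequently $\|y_0\|\lesssim\|\Delta\|+\epsilon$.

Each of $y$ and $y_0$ has at most $r+2$ terms, with filters supported on $[m+k]$. The sum of coefficient sizes appearing in Lemma 3(a) has mean $\lesssim\sqrt n$. That lemma holds simultaneously for all such signals, so
$$\langle e-q,\Delta\rangle=\langle e-q,y_0\rangle+\mathbb E\langle e-q,y\rangle\lesssim\sqrt N\,(\|\Delta\|+\epsilon).$$
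With (9) and $\epsilon\ge\sqrt N$, this yields
$$\|\Delta\|^2\lesssim\sqrt N\,\epsilon. \tag{11}$$

**Step 4: the coefficient error.** Suppose $w$ is diffuse, and put $Y=B'-W\otimes P$. Consider the random kernel
$$\Theta=V\otimes Q+D\otimes H+\big((\mathbb E[Da]-Da-1)W\big)\otimes P.$$
It satisfies $\mathbb E\Theta=Y$ and $\Theta[e]=\Delta+D\delta-\mathbb E[D\delta]$. By (10) and (11), $\mathbb E\|\Theta[e]\|^2\lesssim\epsilon^2$.

Let $\Theta'$ be an independent copy. Each kernel $b=(\Theta\pm\Theta')g$ has at most four terms, with filters supported on $[-3K,3K]$. By Step 2 and (2), its size $\omega$ in Lemma 6(b) satisfies $\mathbb E\omega^2\lesssim1$. For the quadratic form $\mathcal R(b)=\Psi(b)-\|b[e]\|^2$, that lemma gives
$$|\mathcal R(b)|\lesssim\omega\sqrt N\,\|b[e]\|+\omega^2N.$$
For fixed $g$, polarization and independence give
$$\mathcal R(Yg)=\tfrac14\,\mathbb E_{\Theta,\Theta'}\big[\mathcal R((\Theta+\Theta')g)-\mathcal R((\Theta-\Theta')g)\big].$$
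Averaging over $g$, we obtain $\mathbb E_g\Psi(Yg)\lesssim\|\Delta\|^2+\sqrt N\epsilon$. Finally, $\sum_i|Y_i|_{\rm row}^2\le C$. So Lemma 6(a), (2), and (11) yield
$$v(Y)\lesssim\sqrt N\,\epsilon. \tag{12}$$

For large $c_2$, the bounds (11) and (12) are both at most $\epsilon^2/4$. ∎

*Proof of Theorem 1.* The events of Lemmas 3 and 6 hold together with probability at least $1-1/T$; the second is needed only for diffuse $w$. The zero kernel is $\sqrt T$-good, since $\|q\|^2\le T$ and $v(W\otimes P)\le T$. By Theorem 9, the last kernel is $\epsilon$-good with $\epsilon^2\lesssim N$. The true model is a GLAMP, so the output's prediction signal is within $2\epsilon+1$ of $q$. ∎

## 7 Discussion

The proof gives two further conclusions. First, for diffuse $w$, the last kernel satisfies
$$\sum_iv(B_i-w_iP)\lesssim n+k.$$
It therefore recovers the products $w_iP$ themselves, in the seminorm that measures how much randomness the trajectory showed in each direction.

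Second, the predictor can be made succinct. In the last round, sample $H_1,\dots,H_r$ as in Step 3. Then fit $B'[e]$ by least squares with $VeQ+\sum_jF_jeH_j$, over filters $F_j$ on $[m+k]$. With probability at least $1/2$ the residual is $\lesssim\sqrt N$, since $F_j=\mathbb E[DG_j]$ achieves this. The resulting predictor has $\tilde O(n^2+k)$ parameters and the same error bound. Its memory is $\tilde O(k)$, and its coefficients may be negative.

The exponents of the logarithms and of the running time are large, and we have not tried to reduce them.

## 8 Conclusions

In quadratic loss along the trajectory, the statistical economy of LAMP is available to a polynomial-time learner. The costs of states and lags add, for every transition matrix and every history distribution.

Three questions remain open. Can the same rate be reached by an efficient algorithm that outputs a single pair $(w,P)$? Can it be reached online, with each prediction made before the next state is seen? And can an efficient algorithm achieve total relative entropy $\tilde O(n^2+k)$? The last appears to need a new idea, since logarithmic loss weights time steps unequally and our argument relies on invariance under shifts.

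## References

[1] E.-W. Bai. An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems. *Automatica*, 34, 1998.

[2] E. Bensimon, A. Kontorovich, and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.

[3] A. Berchtold and A. E. Raftery. The mixture transition distribution model for high-order Markov chains and non-Gaussian time series. *Statistical Science*, 17, 2002.

[4] C. A. Berger and B. I. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. Amer. Math. Soc.*, 79, 1973.

[5] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[6] Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

[7] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

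[8] Z. Harper. Applications of the discrete Weiss conjecture in operator theory. *Integral Equations Operator Theory*, 54, 2006.

[9] B. Jacob and J. R. Partington. The Weiss conjecture on admissibility of observation operators for contraction semigroups. *Integral Equations Operator Theory*, 40, 2001.

[10] R. Kumar, M. Raghu, T. Sarlós, and A. Tomkins. Linear additive Markov processes. In *WWW*, 2017.

[11] C. Lacour. Adaptive estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 43, 2007.

[12] S. Lèbre and P.-Y. Bourguignon. An EM algorithm for estimation in the mixture transition distribution model. arXiv:0803.0525, 2008.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] R. B. Leech. Factorization of analytic functions and operator inequalities. *Integral Equations Operator Theory*, 78, 2014.

[15] S. Ling and T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.*, 11, 2018.

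[16] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming*, 86, 1999.

[17] G. Ost and D. Y. Takahashi. Sparse Markov models for high-dimensional inference. arXiv:2202.08007, 2022.

[18] A. E. Raftery. A model for high-order Markov chains. *J. Roy. Statist. Soc. B*, 47, 1985.

[19] M. Sart. Estimation of the transition density of a Markov chain. arXiv:1210.5165, 2012.

[20] B. Sturmfels. Geometry of higher-order Markov chains. *J. Algebraic Statistics*, 3, 2012.

[21] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[22] A. Tank, E. Fox, and A. Shojaie. Granger causality networks for categorical time series. arXiv:1706.02781, 2017.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
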